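\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}

\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\card}{card}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Stability of the infimum of convex functions\\ in arbitrary dimension, and the Schur property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex function $f$ on a convex set $C$ is infimum-stable if the pointwise convergence of convex functions to $f$ always entails the convergence of their infima to that of $f$. Pinelis characterized such functions for $C\subseteq\R$. We characterize them for every convex subset of every real vector space; in infinite dimension, only the functions unbounded from below are stable. The answer changes when the approximating functions are required to be lower semicontinuous. Let $C$ be a closed convex set with an internal point in an arbitrary Banach space, and let $f\colon C\to\R$ be convex, continuous, and bounded from below. Then stability holds if and only if the set $L=\{f\le\inf f+1\}$ is compact and the space of continuous affine functions on $L$ has the Schur property. A version for extended-real-valued $f$ is also proved, and two examples show that the regularity assumptions cannot be omitted.
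\end{abstract}

\tableofcontents

\section{Summary and discussion}\label{intro}

Throughout, $C$ is a convex set with more than one point in a real vector space, and $f\colon C\to[-\infty,\infty]$ is a convex function. As in \cite{rock,pin}, this means that the set
\[
\epi f:=\{(x,\tau)\in C\times\R\colon f(x)\le\tau\}
\]
is convex. Put
\[
\dom f:=\{x\in C\colon f(x)<\infty\}\quad\text{and}\quad m:=\inf_C f.
\]
We write $\aff$ for the affine hull, and $\dim C$ for the dimension of $\aff C$. A ray is a set $\{x+su\colon s\ge0\}$ with $u\ne0$. The following notion was introduced by Pinelis \cite{pin} for $C\subseteq\R$.

\begin{definition}\label{def:stable}
The function $f$ is \emph{infimum-stable} if $\inf_C f_n\to m$ whenever convex functions $f_n\colon C\to[-\infty,\infty]$, $n\in\N$, tend to $f$ at each point of $C$.
\end{definition}

The main theorem of \cite{pin} says that, for $C=\R$, stability holds exactly when either $m=-\infty$, or $\card\dom f>1$ and $f$ is not monotonic. The extension to spaces of higher dimension is mentioned there as presenting additional difficulties. Our first result gives that extension, with no restriction on $C$ or $f$.

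\begin{theorem}\label{th:alg}
The following statements are equivalent:
\begin{enumerate}[(I)]
\item $f$ is infimum-stable;
\item either $m=-\infty$, or all of the following hold: (i) $\aff\dom f=\aff C$; (ii) $\dim C<\infty$; (iii)~there is no ray in $C$ on which $f$ is bounded from above.
\end{enumerate}
If (II) fails, then there are convex functions $f_n$ tending to $f$ pointwise with $\inf_C f_n\to-\infty$.
\end{theorem}

All proofs are deferred to Section~\ref{proofs}. For $C\subseteq\R$, condition (i) says that $\card\dom f>1$, and (iii) turns into the monotonicity restrictions of \cite{pin}. So, Theorem~\ref{th:alg} contains Theorem~2 and Corollaries~3--5 of that paper.

\begin{center}***\end{center}

The necessity of (ii) is proved by perturbing $f$ by the coordinate functionals of a Hamel basis. In analysis, one would rather allow only lower semicontinuous (l.s.c.) approximations. This leads to a harder problem, which is our main subject, and in which finite dimension is no longer necessary.

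Until the end of Example~\ref{ex:tree}, $C$ is a \emph{closed} convex subset of a real Banach space $X$, and $f$ is l.s.c.

\begin{definition}\label{def:lsc}
The function $f$ is \emph{l.s.c.-stable} if $\inf_C f_n\to m$ whenever l.s.c.\ convex functions $f_n\colon C\to[-\infty,\infty]$, $n\in\N$, tend to $f$ at each point of $C$.
\end{definition}

For $m\in\R$, let
\[
L:=\{x\in C\colon f(x)\le m+1\}.
\]
For a compact convex set $K$, let $A(K)$ be the Banach space of continuous affine functions on $K$, with the supremum norm. A Banach space has the \emph{Schur property} if its weakly convergent sequences converge in norm; $\ell^1$ is the basic example. A point $p$ of a convex set $D$ is \emph{internal} if for each $x\in\aff D$ there is $s>0$ with $p+s(x-p)\in D$. A nonempty convex set has an internal point if it is finite-dimensional, or has nonempty interior, or is centrally symmetric.

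\begin{theorem}\label{th:cont}
Suppose that $C$ has an internal point and that $f$ is real-valued and continuous on $C$. Then the following statements are equivalent:
\begin{enumerate}[(I)]
\item $f$ is l.s.c.-stable;
\item either $m=-\infty$, or $L$ is compact and $A(L)$ has the Schur property.
\end{enumerate}
If (II) fails, then the convergence of the infima fails already for a sequence of the form $f_n=f+a_n$, where the $a_n$ are continuous affine functions tending to $0$ pointwise on $C$.
\end{theorem}

The space $X$ need not be separable or reflexive, and no uniform boundedness or equi-semicontinuity is assumed of the $f_n$. The next theorem allows $f$ to be discontinuous and to take the value $\infty$. It involves the Radon--Nikod\'ym property (RNP), which all separable dual spaces have; see \cite{du}.

\begin{theorem}\label{th:lsc}
Suppose that $m>-\infty$, and consider the condition
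\begin{equation}\label{eq:S}
\aff\dom f=\aff C,\quad L\text{ is compact},\quad\text{and}\quad A(L)\text{ has the Schur property}.
\end{equation}
\begin{enumerate}[(a)]
\item If $f$ is l.s.c.-stable, then \eqref{eq:S} holds.
\item If \eqref{eq:S} holds, $\dom f$ has an internal point, and $A(L)$ has the RNP, then $f$ is l.s.c.-stable.
\end{enumerate}
\end{theorem}

For $m>-\infty$, the proofs of sufficiency in these two theorems give more. If l.s.c.\ convex functions $f_n$ tend to $f$ pointwise, then
\begin{equation}\label{eq:liminf}
\liminf_n f_n(z_n)\ge f(z)\quad\text{whenever } z_n\to z\text{ in }C,
\end{equation}
so that $f_n$ epi-converges to $f$. Also, each sequence $(x_n)$ with $f_n(x_n)\to m$ is relatively compact, and its cluster points minimize $f$.

Here are three consequences.

\begin{corollary}\label{cor:int}
If $\dim X=\infty$ and $C$ has nonempty interior, then $f$ is l.s.c.-stable if and only if $m=-\infty$.
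\end{corollary}

\begin{corollary}\label{cor:comp}
Let $C$ be compact, with an internal point. If $A(C)$ lacks the Schur property, then no real-valued l.s.c.\ convex function on $C$ is l.s.c.-stable. If $A(C)$ has the Schur property, then all the continuous ones among these functions are l.s.c.-stable. If $A(C)$ has the RNP as well, then all of them are.
\end{corollary}

For instance, every real-valued l.s.c.\ convex function on the Hilbert cube $\{x\in\ell^2\colon |x_k|\le2^{-k}\ \forall k\}$ is l.s.c.-stable, since here $A(C)$ is isomorphic to $\ell^1$. On the compact ellipsoid $\{x\in\ell^2\colon\sum_k4^kx_k^2\le1\}$, where $A(C)$ is isomorphic to $\ell^2$, none is.

A metric space is \emph{purely $1$-unrectifiable} if it contains no bi-Lipschitz copy of a compact subset of $\R$ of positive Lebesgue measure.

\begin{corollary}\label{cor:lip}
Let $M$ be a compact metric space with more than one point, and let $C$ be the set of $1$-Lipschitz functions on $M$ vanishing at a given point, with the uniform metric. A real-valued l.s.c.\ convex function on $C$ is l.s.c.-stable if and only if $M$ is purely $1$-unrectifiable.
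\end{corollary}

In particular, let $0<\alpha\le1$, and let $C$ consist of the functions $x$ on $[0,1]$ with $x(0)=0$ and $|x(s)-x(t)|\le|s-t|^\alpha$. Then stability always holds for $\alpha<1$ and always fails for $\alpha=1$.

Let us compare these results with earlier work. In $\R^d$, the implication (II)$\implies$(I) of Theorem~\ref{th:alg} is essentially known. Pointwise convergence of convex functions to an l.s.c.\ limit whose domain has interior points implies epi-convergence, and this, with a level-boundedness condition, implies the convergence of the infima; see \cite[Theorems~7.17 and~7.33]{rw}, and also \cite{sw} together with the comments on it in \cite{pin}. We include a short direct proof, which works for nets and needs no semicontinuity.

In infinite dimension, pointwise convergence and epi-convergence are linked in \cite{sw,dsw} by equi-lower-semicontinuity, which is an assumption on the sequence $(f_n)$. Theorems~\ref{th:cont} and~\ref{th:lsc} place conditions on the limit only. Pointwise convergence of support functions has been studied as weak, or scalar, convergence of convex sets; see \cite{dbm,fl}. The work closest in spirit to ours is that of Borwein and Vanderwerff \cite{bv}, who compare pointwise, epigraphical and uniform convergence on Banach spaces and carry over results on sequences of linear functionals to l.s.c.\ convex functions. Lemma~\ref{lem:tangent} below is a transfer of this kind. Lemma~\ref{lem:JN} is a local form of the Josefson--Nissenzweig theorem, and its proof adapts the argument of Hagler and Johnson \cite{hj}; see also \cite[Chapter~XII]{diestel} and \cite{bd}. We have not found Theorems~\ref{th:cont} and~\ref{th:lsc} in the literature.

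Without additional assumptions, the necessary condition \eqref{eq:S} is not sufficient, and we do not give a criterion for l.s.c.-stability in that generality. In the two examples below, $C$ is a compact convex subset of $[-1,1]^J$ for a countable set $J$. After enumerating $J$, the map $x\mapsto(2^{-j}x_j)_j$ identifies $C$, affinely and homeomorphically, with a subset of $\ell^2$. The first example shows that an internal point is needed in both Theorem~\ref{th:cont} and Theorem~\ref{th:lsc}(b).

\begin{ex}\label{ex:simplex}
Let $C$ be the set of arrays $x=(x_{k,n})_{1\le n\le k<\infty}$ with $x_{k,n}\ge0$ and $\sum_{n\le k}x_{k,n}\le1$ for all $k$. Let $f:=0$, so that $L=C$. The space $A(C)$ has the Schur property and the RNP. The functions $f_n(x):=-\inf_{k\ge n}x_{k,n}$ are convex and l.s.c., and they tend to $0$ pointwise, because $\sum_{n\le k}|f_n(x)|\le\sum_{n\le k}x_{k,n}\le1$ for all $k$. Yet $\inf_C f_n=-1$ for all $n$.
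\end{ex}

The second example shows that one can drop neither the continuity in Theorem~\ref{th:cont} nor the RNP in Theorem~\ref{th:lsc}(b). It has to involve a Schur space without the RNP. Such spaces go back to \cite{hagler,br}; we use a tree construction suited to the present purpose, suggested by the one in \cite{br}.

\begin{ex}\label{ex:tree}
Let $T$ be the set of finite sequences $t=\big((H_1,n_1),\dots,(H_k,n_k)\big)$, including the empty sequence $\varnothing$, where each $H_i\subset\N$ is finite and $n_i\in H_i$. Call $n_1,\dots,n_k$ the labels of $t$, and let $T_n$ be the set of those $t$ whose last label is $n$. For $s\in T$ and a finite nonempty $H\subset\N$, the sequences obtained by appending to $s$ one pair $(H,n)$, $n\in H$, form the \emph{family} $F(s,H)$ with \emph{parent} $s$.

Let $\Phi$ be the set of all $\varphi\colon T\to\{-1,1\}$ such that each family $F(s,H)$ has at most one member $t$ with $\varphi(t)\ne\varphi(s)$. Let $C$ be the closed convex hull of $\Phi$ in $[-1,1]^T$, and put
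\[
f(x):=\tfrac12\Big(\sup_{t\in T}x(t)-x(\varnothing)\Big),\qquad
f_n(x):=\tfrac12\Big(\sup_{t\in T_n}x(t)-x(\varnothing)\Big).
\]
These functions are bounded, convex and l.s.c., and $L=C=-C$. The space $A(C)$ has the Schur property and $f_n\to f$ pointwise, whereas $\inf_C f_n=-1$ and $m=0$.
\end{ex}

\begin{center}***\end{center}

Replacing sequences by nets in Definitions~\ref{def:stable} and~\ref{def:lsc}, one obtains the notions of \emph{topological} infimum-stability and \emph{topological} l.s.c.-stability. On the real line, sequences and nets lead to the same class of infimum-stable functions \cite[Theorem~9]{pin}. This remains true in any dimension for the first of our two notions, but not for the second.

\begin{theorem}\label{th:nets}
A convex function on any convex set is topologically infimum-stable if and only if condition (II) of Theorem~\ref{th:alg} holds. The same condition characterizes the topological l.s.c.-stability of an l.s.c.\ convex function on a closed convex subset of a Banach space.
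\end{theorem}

Thus, the zero function on the Hilbert cube is l.s.c.-stable, but not topologically so.

\section{Proofs}\label{proofs}

If a net $(f_\nu)$ tends to $f$ pointwise, then $\limsup_\nu\inf_C f_\nu\le f(x)$ for each $x\in C$, and so
\begin{equation}\label{eq:usc}
\limsup_\nu\,\inf_C f_\nu\le m.
\end{equation}
In particular, if $m=-\infty$, then $f$ is stable in each of the senses considered. When convenient, functions on $C$ are extended by the value $\infty$ outside $C$.

\begin{lemma}\label{lem:aff}
Suppose that $m>-\infty$ and $\aff\dom f\ne\aff C$. Then there are convex functions $f_n$ on $C$ tending to $f$ pointwise, with $\inf_C f_n\le-n$. If $C$ is closed in a Banach space and $f$ is l.s.c., then the $f_n$ can be taken l.s.c.
\end{lemma}

\begin{proof}
If $\dom f$ is empty, take distinct points $x_n\in C$, and let $f_n$ equal $-n$ at $x_n$ and $\infty$ elsewhere.

Otherwise, we may assume that $0\in\dom f$. Let $W:=\spn\dom f$, take $v\in C\setminus W$, and put $q_n:=(v/n,-n)\in C\times\R$. Let $G_n$ be the convex hull of $\epi f\cup\{q_n\}$ or, in the l.s.c.\ case, the closure of this hull. We claim that
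\begin{equation}\label{eq:Gn}
G_n\subseteq\epi f\ \cup\bigcup_{0<s\le1/n}(W+sv)\times\R.
\end{equation}
For the convex hull this is clear. In the l.s.c.\ case, consider a limit $q$ of points $(1-t_k)e_k+t_kq_n$, where $e_k\in\epi f$ and $t_k\in[0,1]$; we may assume that $t_k\to t$. If $t<1$, then $e_k$ converges to a point of the closed set $\epi f$, and so $q$ is in the convex hull. If $t=1$, then $(1-t_k)e_k\to q-q_n$. For any $e\in\epi f$ we then have
\[
e+q-q_n=\lim_k\big((1-t_k)e_k+t_ke\big)\in\epi f,
\]
whence $q\in(W+v/n)\times\R$. This proves \eqref{eq:Gn}.

The function $f_n(x):=\inf\{\tau\colon(x,\tau)\in G_n\}$ is convex, and $f_n(v/n)\le-n$. By \eqref{eq:Gn}, $f_n=f$ on $C\cap W$, and for each $x\in C\setminus W$ one has $f_n(x)=\infty=f(x)$ for all large $n$. In the l.s.c.\ case, the closed convex set $G_n$ contains an upward vertical ray and hence contains the upward translates of all its points. So $G_n=\epi f_n$, and $f_n$ is l.s.c.
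\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
(II)$\implies$(I). We argue for an arbitrary net $(f_\nu)$ of convex functions tending to $f$ pointwise. We may assume that $m>-\infty$, so that (i)--(iii) hold and $m\in\R$. Identify $\aff C$ with $\R^d$ in such a way that $0$ is interior to a simplex $\Delta\subseteq\dom f$. Take a real $\beta$ greater than the values of $f$ at the vertices of $\Delta$. Then $\beta>m$, and eventually $f_\nu\le\beta$ on $\Delta$.

Suppose that $\inf_C f_\nu\not\to m$. By \eqref{eq:usc}, after passing to a subnet, there are a real $c<m$ and points $x_\nu$ with $f_\nu(x_\nu)\le c$. Passing to a further subnet, we are in one of two cases.

In the first case, $x_\nu\to x\in\R^d$. For $t\in(0,1)$, write $tx=tx_\nu+(1-t)h_\nu$. Then $h_\nu\to0$, so that eventually $h_\nu\in\Delta$ and $f_\nu(tx)\le tc+(1-t)\beta$. Hence $m\le tc+(1-t)\beta$. Letting $t\uparrow1$, we get $m\le c$, a contradiction.

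In the second case, $|x_\nu|\to\infty$ and $x_\nu/|x_\nu|\to u$. For $s\ge0$, put $t_\nu:=s/|x_\nu|$ and write $su=t_\nu x_\nu+(1-t_\nu)h_\nu$. Again $h_\nu\to0$, so that eventually $f_\nu(su)\le\beta$. Hence $f(su)\le\beta$ for all $s\ge0$, which contradicts (iii).

(I)$\implies$(II). Let (II) fail, so that $m>-\infty$. We construct convex $f_n\to f$ with $\inf_C f_n\le-n$. If (i) fails, Lemma~\ref{lem:aff} applies.

If (i) holds and (ii) fails, then $\dom f$ contains linearly independent vectors $e_1,e_2,\dots$. Extend them to a Hamel basis, let $e_n^*$ be the coordinate functional of $e_n$, and put $f_n:=f-(n+f(e_n))e_n^*$. At each point, $f_n=f$ for all large $n$, while $f_n(e_n)=-n$.

Finally, if $f$ is bounded from above on a ray with direction $u$, take a linear functional $\ell$ with $\ell(u)=1$. Then $f_n:=f-\ell/n$ tends to $f$ pointwise, and $\inf_C f_n=-\infty$.
\end{proof}

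Besides standard functional analysis, the proofs of Theorems~\ref{th:cont} and~\ref{th:lsc} use the following known facts.
\begin{enumerate}[(F1)]
\item If $K$ is a compact convex subset of a Hausdorff locally convex space $E$, then the functions $\ell+r$, where $\ell\in E^*$ and $r\in\R$, are dense in $A(K)$ \cite[Proposition~4.5]{phelps}.
\item A uniformly bounded sequence of real functions on a set has a subsequence that either converges pointwise or is equivalent, in the supremum norm, to the unit vector basis of $\ell^1$ \cite{rosenthal}.
\item A bounded linear operator from a subspace of a Banach space into $L^\infty[0,1]$ has a bounded linear extension to the whole space \cite[Section~4.3]{ak}.
\item If $Y$ has the RNP, then a real-valued, norm-continuous, weak$^*$-l.s.c.\ convex function on $Y^*$ is Fr\'echet differentiable on a norm-dense set \cite{collier}.
\end{enumerate}

We need three more lemmas. The first will give the compactness of $L$.

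\begin{lemma}\label{lem:JN}
Let $D$ be a bounded subset of a Banach space $X$. Suppose that each bounded sequence in $X^*$ tending to $0$ pointwise on $D$ does so uniformly on $D$. Then $D$ is relatively compact.
\end{lemma}

\begin{proof}
Replacing $D$ by $D\cup(-D)$, assume that $D$ is symmetric. Put $\|\ell\|_D:=\sup_D|\ell|$, and suppose that $D$ is not totally bounded. If $\ell_1,\dots,\ell_k$ is an $\varepsilon$-net of the unit ball of $X^*$ for $\|\cdot\|_D$, then $\|x-x'\|\le2\varepsilon+\max_i|\ell_i(x-x')|$ for $x,x'\in D$. So, such finite nets cannot exist for all $\varepsilon>0$, and this ball contains a sequence $(\ell_n)$ with $\inf_{n\ne k}\|\ell_n-\ell_k\|_D>0$. By the hypothesis, applied to consecutive differences, no subsequence of $(\ell_n)$ converges pointwise on $D$. By (F2), we may assume that, for some $\eta>0$ and all finitely supported $(c_n)$,
\begin{equation}\label{eq:l1}
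\Big\|\sum_n c_n\ell_n\Big\|_D\ge\eta\sum_n|c_n|.
\end{equation}

By a \emph{block} of a sequence $b=(b_n)$ we mean a sequence $\big(\sum_{n\in I_j}c_nb_n\big)_j$, where $I_1<I_2<\cdots$ are finite sets and $\sum_{n\in I_j}|c_n|=1$. A block of a block is a block. Put
\[
\delta(b):=\sup_{x\in D}\,\limsup_n|b_n(x)|.
\]
Then $\delta(b')\le\delta(b)$ if a tail of $b'$ is a block of $b$. By \eqref{eq:l1} and the hypothesis, $\delta(b)>0$ for every block $b$ of $(\ell_n)$.

Let $\iota(b)$ be the infimum of $\delta$ over the blocks of $b$. Starting with $b^1:=(\ell_n)$, choose a block $b^{k+1}$ of $b^k$ with $\delta(b^{k+1})\le\iota(b^k)+1/k$. The diagonal sequence $b:=(b^k_k)_k$ is a block of $(\ell_n)$, and for each $k$ a tail of $b$ is a block of $b^k$. So, for each block $b'$ of $b$ and each $k$,
\[
\delta(b')\ge\iota(b^k)\ge\delta(b^{k+1})-1/k\ge\delta(b)-1/k.
\]
Thus $\delta(b')=\delta(b)=:\delta_0>0$ for all blocks $b'$ of $b$.

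We now construct points $x_k\in D$ and, for each $k$, pairwise disjoint infinite sets $N_\sigma\subseteq\N$, $\sigma\in\{-1,1\}^k$, such that
\begin{equation}\label{eq:indep}
N_\sigma\subseteq N_{(\sigma_1,\dots,\sigma_{k-1})}\quad\text{and}\quad\sigma_kb_n(x_k)>\delta_0/2\ \text{ for } n\in N_\sigma.
\end{equation}
Start with the set $\N$ for $k=0$. At step $k$, split each set of the previous step into two infinite parts, obtaining sets $N'_\sigma$, $\sigma\in\{-1,1\}^k$. Choose $n(j,\sigma)\in N'_\sigma$ so that
\[
b'_j:=2^{-k}\sum_\sigma\sigma_kb_{n(j,\sigma)}
\]
defines a block of $b$. Since $\delta(b')=\delta_0$ and $D=-D$, there is $x_k\in D$ with $\limsup_jb'_j(x_k)>\delta_0(1-2^{-k-1})$. Take a subsequence of $j$'s along which this upper limit is a limit and each $\sigma_kb_{n(j,\sigma)}(x_k)$ converges. The $2^k$ limits are each at most $\delta_0$, and their sum exceeds $2^k\delta_0-\delta_0/2$. So each of them exceeds $\delta_0/2$, which yields infinite sets $N_\sigma\subseteq N'_\sigma$ satisfying \eqref{eq:indep}.

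Given real $c_1,\dots,c_k$, take $\sigma$ with $\sigma_ic_i=|c_i|$ and $n\in N_\sigma$. By \eqref{eq:indep},
\[
\Big\|\sum_ic_ix_i\Big\|\ge\sum_ic_ib_n(x_i)\ge\frac{\delta_0}2\sum_i|c_i|.
\]
Hence, by (F3), there is a bounded operator $S\colon X\to L^\infty[0,1]$ sending $x_k$ to the $k$th Rademacher function $r_k$. The functionals $x\mapsto\int_0^1r_k\,Sx$ form a bounded sequence, which tends to $0$ pointwise by Bessel's inequality. But the $k$th of them equals $1$ at $x_k\in D$, contrary to the hypothesis.
\end{proof}

The next lemma moves the problem to a dual space in which $\dom f$ has interior points. The construction of the predual is that of Dixmier and Ng \cite{ng}.

\begin{lemma}\label{lem:dual}
Let $C$ be closed in a Banach space $X$ and let $f$ be l.s.c. Suppose that $m\in\R$, $\aff\dom f=\aff C$, $L$ is compact, and $\dom f$ has an internal point. After a translation of $X$, one has $f(0)<m+1$, and the following hold for $B:=L\cap(-L)$ and $Z:=\spn C$.
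\begin{enumerate}[(a)]
\item $Z=\bigcup_kkB$, and each subset of $C$ bounded in $X$ lies in some $kB$.
\item The space $Z$, normed so that $B$ is its unit ball, is the dual of a separable Banach space $Y$. On each $kB$, the weak$^*$ topology coincides with the topology of $X$. Each l.s.c.\ convex function on $C$, extended by $\infty$ to $Z$, is weak$^*$-l.s.c.
\item If $K$ is compact and convex and $B\subseteq K\subseteq C$, then $A(K)$ is isomorphic to $Y\oplus\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p$ be internal to $\dom f$, and let $f(x_0)<m+1$. For $t\in(0,1)$, the point $p_t:=(1-t)x_0+tp$ is internal to $\dom f$, because $p_t+t(\dom f-p)\subseteq\dom f$. For small $t$, also $f(p_t)<m+1$. Take such a point as the origin.

(a) For $z\in Z=\aff\dom f$ we have $f(sz)<\infty$ for some $s>0$, and hence, by convexity, $sz\in L$ for all small $s>0$. The same is true of $-z$. So $Z=\bigcup_kkB$. The complete metric space $C$ is thus covered by the closed sets $C\cap kB$. By Baire's theorem, some $kB$ contains a neighborhood in $C$ of a point $q\in C$. If $D\subseteq C$ is bounded, then $(1-t)q+tD\subseteq kB$ for some $t\in(0,1)$, whence $D\subseteq(2k/t)B$.

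(b) Let $Y$ be the closure of $\{\ell|_B\colon\ell\in X^*\}$ in the separable space of continuous functions on the compact metric space $B$. Each $y\in Y$ extends uniquely to a linear functional on $Z$. The resulting evaluation map $Z\to Y^*$ is linear and injective, and it is continuous from $B$ to the weak$^*$ topology. The image of $B$ is convex, symmetric and weak$^*$-compact, and the supremum of each $y\in Y$ over it is $\|y\|$. By the separation theorem, this image is the unit ball of $Y^*$. By compactness, the map is a homeomorphism on each $kB$. Lastly, the epigraph of an l.s.c.\ convex function on $C$ is an intersection of closed half-spaces of $X\times\R$, and their traces on $Z\times\R$ are weak$^*$-closed.

(c) By (a), $K\subseteq kB$ for some $k\ge1$. For $\ell\in X^*$ and $r\in\R$,
\[
\|\ell\|_Y+|r|=\sup_B|\ell+r|\le\sup_K|\ell+r|\le k\big(\|\ell\|_Y+|r|\big).
\]
Now apply (F1).
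\end{proof}

The Schur property enters through the last lemma.

\begin{lemma}\label{lem:tangent}
Let $Y$ be a separable Banach space with the Schur property. Let $g_n\colon Y^*\to[-\infty,\infty]$ be weak$^*$-l.s.c.\ convex functions tending pointwise to $g$, and let $z_n\to z$ weak$^*$. Suppose that $g$ is finite on a closed ball $U$ of positive radius centered at $p$, and that either
\begin{enumerate}[(a)]
\item $g$ is G\^ateaux differentiable at $p$, or
\item the restriction of $g$ to $U$ is weak$^*$-continuous at $p$.
\end{enumerate}
Then there is $y\in Y$ such that
\begin{equation}\label{eq:tangent}
\ip yh\le g(p+h)-g(p)\ \text{ for all } h\in Y^*,\quad\text{and}\quad
\liminf_ng_n(z_n)\ge g(p)+\ip y{z-p}.
\end{equation}
\end{lemma}

\begin{proof}
Passing to a subsequence, assume that the lower limit in \eqref{eq:tangent} is a limit and that all $g_n(p)$ are real. Strictly separate the point $(p,g_n(p)-1/n)$ from the weak$^*$-closed convex set $\epi g_n$. As $p\in\dom g_n$, the separating hyperplane is not vertical, and so there is $y_n\in Y$ with
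\begin{equation}\label{eq:minorant}
g_n(p+h)\ge g_n(p)-1/n+\ip{y_n}h\quad\text{for all } h\in Y^*.
\end{equation}
Consequently,
\begin{equation}\label{eq:limsup}
\limsup_n\ip{y_n}h\le g(p+h)-g(p)\quad\text{for all } h\in Y^*.
\end{equation}

We claim that a subsequence of $(y_n)$ is weakly Cauchy. In case (a), apply \eqref{eq:limsup} to $\pm sh$, divide by $s$, and let $s\downarrow0$. This shows that $\ip{y_n}h$ tends to the derivative of $g$ at $p$ in the direction $h$.

In case (b), let $U_0:=\frac12(U-p)$, and let $Q$ be a countable weak$^*$-dense subset of the ball $U_0$. By \eqref{eq:limsup}, the sequence $\ip{y_n}{h'}$ is bounded for each $h'\in Q$. Pass to a subsequence along which all these sequences converge. For $h\in U_0$ and $h'\in Q$, \eqref{eq:limsup} now gives
\[
\limsup_{n,k\to\infty}|\ip{y_n-y_k}h|\le2\limsup_n|\ip{y_n}{h-h'}|
\le2\max_\pm\big[g\big(p\pm(h-h')\big)-g(p)\big].
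\]
The right-hand side can be made arbitrarily small by the choice of $h'$. This proves the claim.

In a Schur space, a weakly Cauchy sequence converges in norm: otherwise suitable differences of its terms would tend to $0$ weakly but not in norm. So we may assume that $\|y_n-y\|\to0$. The weak$^*$-convergent sequence $(z_n)$ is bounded, and hence $\ip{y_n}{z_n-p}\to\ip y{z-p}$. Now \eqref{eq:tangent} follows from \eqref{eq:limsup} and from \eqref{eq:minorant} with $h=z_n-p$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:cont} and~\ref{th:lsc}]
We may assume that $m>-\infty$.

\emph{Necessity.} By Lemma~\ref{lem:aff}, l.s.c.-stability implies $\aff\dom f=\aff C$, and so $m\in\R$; in Theorem~\ref{th:cont} both facts are automatic. From now on we use only that $\inf_C(f+a_n)\to m$ whenever the $a_n$ are continuous affine functions on $X$ and $f+a_n\to f$ pointwise. We claim that
\begin{equation}\label{eq:U}
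\text{continuous affine functions $a_n$ on $X$ tending to $0$ pointwise on $L$ do so uniformly on $L$.}
\end{equation}
Indeed, take $x_0$ with $f(x_0)<m+1$. For $x\in\dom f$ and small $t>0$ one has $(1-t)x_0+tx\in L$. Thus
\begin{equation}\label{eq:affL}
\dom f\subseteq\aff L.
\end{equation}
If \eqref{eq:U} fails, then, passing to a subsequence and multiplying by a constant, we obtain $a_n\to0$ on $L$ and $x_n\in L$ with $a_n(x_n)\le-2$. By \eqref{eq:affL}, $f+a_n\to f$ pointwise on $C$. But $\inf_C(f+a_n)\le m-1$, a contradiction.

Applying \eqref{eq:U} to $a_n=\ell/n$, we see that each $\ell\in X^*$ is bounded on $L$. So $L$ is bounded. It is also closed, and hence compact by Lemma~\ref{lem:JN}. Next, a weakly null sequence in $A(L)$ tends to $0$ pointwise on $L$. By (F1), its $n$th term is within $1/n$ of the restriction of a continuous affine function on $X$. By \eqref{eq:U}, the sequence tends to $0$ in norm. This proves Theorem~\ref{th:lsc}(a), as well as (I)$\implies$(II) and the last sentence of Theorem~\ref{th:cont}.

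\emph{Sufficiency.} Under (II) in Theorem~\ref{th:cont}, as well as under the assumptions of Theorem~\ref{th:lsc}(b), Lemma~\ref{lem:dual} applies; we use its notation. By part (c) of that lemma with $K=L$, the spaces $Y$ and $Y\oplus\R$ have the Schur property. Let l.s.c.\ convex functions $f_n$ tend to $f$ pointwise, and regard all these functions as defined on $Z=Y^*$. We first prove \eqref{eq:liminf}. Let $z_n\to z$ in $C$. By parts (a) and (b) of the lemma, $z_n\to z$ weak$^*$.

\emph{Step 1: proof of \eqref{eq:liminf} when $f$ is real-valued and continuous on $C$.} For $t\in(0,1)$, put $p:=tz$ and $U:=p+(1-t)B$. Then $U\subseteq C$, and so $f$ is finite and weak$^*$-continuous on $U$. Take $y$ from Lemma~\ref{lem:tangent}(b), with $g_n=f_n$. The first inequality in \eqref{eq:tangent}, with $h=-tz$, gives $t\ip yz\ge f(tz)-f(0)$. So the second one gives
\[
\liminf_nf_n(z_n)\ge f(tz)+\frac{1-t}t\big(f(tz)-f(0)\big).
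\]
Letting $t\uparrow1$, we obtain \eqref{eq:liminf}.

\emph{Step 2: proof of \eqref{eq:liminf} when $A(L)$ has the RNP.} Here $z$ may lie outside $\dom f$, and so we replace the functions by the gauges of their epigraphs. View $Z\times\R$, with the unit ball $B\times[-1,1]$, as the dual of $Y\oplus_1\R$. The latter space has the Schur property and the RNP. Let $o:=(0,m+2)$, $E:=\epi f-o$ and $E_n:=\epi f_n-o$. These sets are convex and weak$^*$-closed, $E\supseteq B\times[-1,1]$, and, after discarding finitely many $n$, we have $0\in E_n$. Put
\[
\gamma(w):=\inf\{s>0\colon w/s\in E\},
\]
and define $\gamma_n$ from $E_n$ in the same way. For $s>0$, one has $\{\gamma\le s\}=sE$ and $\{\gamma_n\le s\}=sE_n$. So these gauges are convex and weak$^*$-l.s.c. Moreover, $\gamma$ is sublinear and bounded by the norm, hence finite and $1$-Lipschitz.

Let us check that $\gamma_n(w)\to\gamma(w)$ for each $w=(x,\sigma)$. If $0<s<\gamma(w)$, then $f(x/s)>m+2+\sigma/s$. For large $n$ the same holds for $f_n$, and then $\gamma_n(w)\ge s$. If $s>s'>\gamma(w)$, then $f(x/s')\le m+2+\sigma/s'$. Since $f(0)<m+2$, convexity gives $f(x/s)<m+2+\sigma/s$. For large $n$ the same holds for $f_n$, and then $\gamma_n(w)\le s$.

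Now let $\tau$ be a real number greater than $\liminf_nf_n(z_n)$. Put $w_n:=(z_n,\tau)-o$ and $w:=(z,\tau)-o$. Then $w_n\to w$ weak$^*$ and $\liminf_n\gamma_n(w_n)\le1$. Apply Lemma~\ref{lem:tangent}(a) to the $\gamma_n$, at any point $p$ where $\gamma$ is differentiable. The first inequality in \eqref{eq:tangent} shows that $\|y\|\le1$, and so the second gives $1\ge\gamma(p)-\|w-p\|$, in the norm of $Z\times\R$. By (F4), $p$ can be taken arbitrarily close to $w$. Hence $\gamma(w)\le1$, that is, $f(z)\le\tau$. This proves \eqref{eq:liminf}.

\emph{Step 3: convergence of the infima.} Steps 1 and 2 apply equally to every subsequence of $(f_n)$. Suppose that $f_n(x_n)\le m+1$ along a subsequence. We claim that these $x_n$ are bounded in $X$. Take a real $R>\sup_{x\in L}\|x\|_X$, and suppose that $\|x_n\|_X>R$ for infinitely many $n$. For these $n$, put $z_n:=Rx_n/\|x_n\|_X\in C$. As $f_n(0)\le m+1$ for large $n$, convexity gives $f_n(z_n)\le m+1$. By Lemma~\ref{lem:dual}(a), the $z_n$ have a cluster point $z\in C$, and $\|z\|_X=R$. By \eqref{eq:liminf}, $z\in L$, contrary to the choice of $R$.

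So the $x_n$ are bounded, and by Lemma~\ref{lem:dual}(a) they form a relatively compact set. If $f_n(x_n)\le c<m$ held along a subsequence, then by \eqref{eq:liminf} a cluster point $x$ would satisfy $f(x)\le c$, which is impossible. Thus $\liminf_n\inf_Cf_n\ge m$, and \eqref{eq:usc} completes the proof. The same argument gives the statement on minimizers made after \eqref{eq:liminf}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:int}]
If $f$ is l.s.c.-stable and $m>-\infty$, then, by Theorem~\ref{th:lsc}(a) and \eqref{eq:affL}, $L$ is compact and $\aff L=X$. So $X=\bigcup_kk(L-L)$ is $\sigma$-compact, and by Baire's theorem $\dim X<\infty$. The converse follows from \eqref{eq:usc}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comp}]
For a real-valued l.s.c.\ convex $f$ on the compact set $C$, we have $m\in\R$, $\dom f=C$, and $L$ is compact. By Lemma~\ref{lem:dual}(c), $A(L)$ is isomorphic to $A(C)$. Now apply Theorems~\ref{th:cont} and~\ref{th:lsc}.
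\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
The set $C$ is symmetric and, by the Arzel\`a--Ascoli theorem, compact. So its topology is the one induced by $\R^M$. By (F1), the functions $x\mapsto r+\sum_{i\le k}c_ix(t_i)$, with $t_i\in M$, are dense in $A(C)$. The norm of such a function is $|r|$ plus the norm of $\sum_ic_i\delta_{t_i}$ in the Lipschitz-free space $\mathcal F(M)$. Thus $A(C)=\R\oplus_1\mathcal F(M)$. By \cite[Theorem~C]{agpp}, for a complete metric space $M$, the Schur property of $\mathcal F(M)$, the RNP of $\mathcal F(M)$, and the pure $1$-unrectifiability of $M$ are all equivalent. It remains to use Corollary~\ref{cor:comp}.
\end{proof}

\begin{proof}[Details for Example~\ref{ex:simplex}]
By (F1), the finite sums $a(x)=r+\sum_{k,n}y_{k,n}x_{k,n}$ are dense in $A(C)$. The oscillation of $a$ on $C$ is at least $\sum_k\max_n|y_{k,n}|$, and $a(0)=r$. Hence
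\[
\|a\|\le|r|+\sum_k\max_n|y_{k,n}|\le3\|a\|.
\]
So $A(C)$ is isomorphic to a countable $\ell^1$-sum of finite-dimensional spaces. Such a sum has the Schur property and, being a separable dual, the RNP.
\end{proof}

\begin{proof}[Details for Example~\ref{ex:tree}]
The set $\Phi$ is compact and symmetric. Also $0\le f\le1$ and $f(0)=0$, so that $m=0$ and $L=C$.

For each family $F(s,H)$, the inequality $\sum_{t\in F(s,H)}|x(t)-x(s)|\le2$ holds for $x\in\Phi$ and hence for $x\in C$. Fix $x\in C$, $s\in T$ and $\varepsilon>0$. If $\sup_{T_n}x\le x(s)-\varepsilon$ for all $n$ in a finite set $H$, then this inequality gives $\card H\le2/\varepsilon$. So $\liminf_n\sup_{T_n}x\ge x(s)$ for every $s$. As $f_n\le f$, it follows that $f_n\to f$ pointwise.

Let $\varphi_n(t):=-1$ if $n$ is among the labels of $t$, and $\varphi_n(t):=1$ otherwise. Then $\varphi_n\in\Phi$ and $f_n(\varphi_n)=-1=\inf_Cf_n$.

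It remains to verify the Schur property. By (F1) and symmetry, $A(C)=\R\oplus_1Y$, where $Y$ is the closure, in the supremum norm on $\Phi$, of the finite sums $w(\varphi)=\sum_tw_t\varphi(t)$. The families partition $T\setminus\{\varnothing\}$. Enumerate them as $F_1,F_2,\dots$ so that the parent of $F_i$ lies in $S_{i-1}$, where $S_i:=\{\varnothing\}\cup F_1\cup\dots\cup F_i$. Let $\rho_i(t)$ be the longest initial segment of $t$ belonging to $S_i$. On the set consisting of $F_j$ and its parent, $\rho_i$ is the identity if $j\le i$ and is constant if $j>i$. Hence $\varphi\circ\rho_i\in\Phi$ for $\varphi\in\Phi$, and
\[
(P_iw)(\varphi):=w(\varphi\circ\rho_i)
\]
defines an operator on $Y$ of finite rank and of norm at most $1$. We have $P_iP_k=P_i$ for $i\le k$. Also, $P_iw\to w$ for all $w\in Y$, since this is so for finite sums.

\emph{Claim. If $w$ is a finite sum, $P_iw=0$, and $\varphi\in\Phi$, then some $\varphi'\in\Phi$ agrees with $\varphi$ on $S_i$ and satisfies $|w(\varphi')|\ge\|w\|/2$.}

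Take $\psi\in\Phi$ with $|w(\psi)|=\|w\|$, and for $s\in S_i$ put
\[
\beta_s:=\sum_{t\colon\rho_i(t)=s}w_t\big(\psi(s)\psi(t)-1\big).
\]
As $w(\psi\circ\rho_i)=0$, we have $w(\psi)=\sum_s\psi(s)\beta_s$, and so $\sum_s|\beta_s|\ge\|w\|$. For $I\subseteq S_i$ and $t\in T$, with $s:=\rho_i(t)$, let
\[
\varphi_I(t):=\begin{cases}\varphi(s)\psi(s)\psi(t)&\text{if } s\in I,\\ \varphi(s)&\text{if } s\notin I.\end{cases}
\]
Then $\varphi_I=\varphi$ on $S_i$. For $j>i$, on the set consisting of $F_j$ and its parent, $\varphi_I$ is either constant or equal to $\pm\psi$. So $\varphi_I\in\Phi$. As $w(\varphi\circ\rho_i)=0$, we have $w(\varphi_I)=\sum_{s\in I}\varphi(s)\beta_s$. One of the two sets $I=\{s\colon\pm\varphi(s)\beta_s>0\}$ therefore gives $|w(\varphi_I)|\ge\|w\|/2$, which proves the claim.

Now suppose that $y_n\in Y$ tend to $0$ weakly and $\|y_n\|=1$. Then $\|P_iy_n\|\to0$ for each $i$. So we can choose $0=i_0<i_1<\cdots$ and $n_1<n_2<\cdots$ such that
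\[
w^j:=(P_{i_j}-P_{i_{j-1}})y_{n_j}\quad\text{satisfies}\quad\|w^j-y_{n_j}\|<1/5.
\]
Here $w^j$ is a sum over $S_{i_j}$, $P_{i_{j-1}}w^j=0$, and $\|w^j\|>4/5$. Start with any $\varphi^0\in\Phi$. By the claim, there are $\varphi^j\in\Phi$ with $\varphi^j=\varphi^{j-1}$ on $S_{i_{j-1}}$ and $|w^j(\varphi^j)|\ge2/5$. Their pointwise limit $\varphi\in\Phi$ agrees with $\varphi^j$ on $S_{i_j}$. Hence $|y_{n_j}(\varphi)|\ge1/5$ for all $j$, which contradicts the weak convergence to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nets}]
The implication (II)$\implies$(I) of Theorem~\ref{th:alg} was proved for nets. Together with the reverse implication, this gives the first assertion and the sufficiency in the second.

Now let $f$ be l.s.c.\ on a closed convex subset of a Banach space $X$, and let (II) of Theorem~\ref{th:alg} fail. If (i) fails, use Lemma~\ref{lem:aff}. If (iii) fails, use $f-\ell/n$ as before, with $\ell\in X^*$. If (i) holds and (ii) fails, then $m\in\R$, and for each finite set $F\subset C$ there is $x_F\in\dom f\setminus\spn F$. Choose $\ell_F\in X^*$ vanishing on $F$, with $\ell_F(x_F)=m-1-f(x_F)$. The net $(f+\ell_F)$, directed by inclusion, consists of l.s.c.\ convex functions and tends to $f$ pointwise, while $\inf_C(f+\ell_F)\le m-1$ for all $F$.
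\end{proof}

\end{document}
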